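\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\errp}{\mathrm{err}_{\mathrm{pts}}}
\newcommand{\errn}{\mathrm{err}_{\mathrm{norm}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}}

\title{Ordinal Embedding with an Unknown Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study ordinal embedding of points of $\R^d$, $d\ge2$, when distances are measured in an unknown norm and the embedding may use any norm on $\R^d$. Suppose the points are $\eps$-dense in a bounded connected union of open balls of a fixed radius. Then triple comparisons determine the points and the norm, up to an affine map, to within $O(\eps)$, and this order is attained for the city-block norm. For $n$ uniform random points in a convex domain of this kind and a $C^2$ norm, the largest joint error of an exact embedding is $n^{-\min\{2q/(d+1),\,4/(d-1)\}+o(1)}$, where $q=3$ for triples and $q=4$ for quadruples. If the unit sphere also has positive curvature and $d\ge6$, the largest error in the points alone is $n^{-5/(d-1)+o(1)}$, and observing the distances exactly improves neither exponent.
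\end{abstract}

\section{Introduction}

Ordinal embedding, or non-metric multidimensional scaling, turns comparisons of dissimilarities into a configuration of points. The data are statements $\delta_{ij}<\delta_{k\ell}$ (quadruples) or $\delta_{ij}<\delta_{ik}$ (triples), and an embedding is exact if its distances contradict none of them. From the start, the method was meant to reveal the geometry of a perceptual space along with the positions of the stimuli. Kruskal \cite{Kr} already fitted $\ell_p$ distances for a range of $p$, and the choice between the Euclidean and city-block norms became a standing question in psychometrics \cite{Sh64,Ara}.

The theory of exact embeddings has mostly taken the geometry as given. Following Shepard \cite{Sh66}, Kleindessner and von Luxburg \cite{KL} proved that quadruple comparisons determine a Euclidean sample that becomes dense in a domain. Arias-Castro \cite{AC} extended this to triples. For an $\eps$-dense sample he proved the rate $O(\eps)$ for quadruples, announced $O(\sqrt\eps)$ for triples, and asked for the optimal rates. Ellenberg and Jain \cite{EJ} found the optimal exponent for dense samples on the line, and reported experiments suggesting the rate $n^{-2}$ for triples among $n$ random points. Uniqueness has since been extended to unfolding \cite{ABK} and to the sphere \cite{CA}.

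Here we suppose that $\delta_{ij}=N(x_i-x_j)$, where the points $x_i\in\R^d$ and the norm $N$ are both unknown, and $d\ge2$. An embedding consists of a configuration and a norm. We ask how far an exact embedding can be from the truth.

The first result (Theorem~\ref{thm:id}) is that a nonconstant map of a connected open set that respects triple comparisons, into any normed space of dimension at most $d$, is affine and identifies the two norms. This is a short step from known facts. The order of the distances determines a geodesic metric up to scale \cite{BKT,LG}, and a continuous surjection between normed spaces that preserves equality of distances is an affine similarity \cite{Vo}. The substance of the paper is in the rates.

The second result (Theorem~\ref{thm:dense}) is the rate $O(\eps)$ from triples, for the points and the norm together. It needs an interior ball condition on the domain and no regularity of either norm, and it is attained for the city-block norm. When both norms are Euclidean, it improves the rate $O(\sqrt\eps)$ of \cite{AC}.

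The third and main result (Theorems~\ref{thm:norm} and~\ref{thm:pts}) gives exact exponents for uniform random samples in a convex domain with the same ball condition. For a $C^2$ norm, the largest error of an exact embedding is
\[
\max\big\{n^{-2q/(d+1)},\ n^{-4/(d-1)}\big\}\cdot n^{o(1)},\qquad q=3\text{ (triples)},\quad q=4\text{ (quadruples)}.
\]
This is far below the sample spacing $n^{-1/d}$, and so far below the bounds of \cite{AC} for a known Euclidean norm. The matching lower bound comes from the norm. If the unit sphere has positive curvature and $d\ge6$, the points are recovered strictly faster, at the exact rate $n^{-5/(d-1)+o(1)}$. In that range triples, quadruples and exact distances all give the same exponents.

The regular simplexes used in \cite{AC} are not available for a general norm. We keep the idea in that paper of passing to a limit early, but apply it to the error divided by its own size. The limit solves a linear equation whose only solutions are changes of coordinates. For random samples the difficulty is to prove that this limit exists, since the fitted norm can have nearly $n^2$ effective parameters while there are only $n$ independent points. We do this by showing that the nearly tied comparisons have a spectral gap.

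Section~\ref{sec:theory} states the results and gives the short proofs. The other proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:disc} lists open questions.

\section{Theory}\label{sec:theory}

Throughout, $d\ge2$ and $|\cdot|$ is the Euclidean norm. The direction $[u]$ of $u\ne0$ is a point of the projective space $\PP$, which carries the angular distance. Spheres of a norm on $\R^d$ are connected, so
\begin{equation}\label{meet}
\text{two spheres of radii $a,b$ meet if their centers are at a distance in $[|a-b|,a+b]$.}
\end{equation}

Let $N$ and $N'$ be norms on $\R^d$ and $\R^k$. In the terminology of \cite{KL,AC}, a map $\phi:\Omega\subset\R^d\to\R^k$ is \emph{isotonic} if
\[
N(x-y)<N(x'-y')\ \Rightarrow\ N'(\phi(x)-\phi(y))\le N'(\phi(x')-\phi(y'))
\]
for all $x,y,x',y'\in\Omega$, and \emph{weakly isotonic} if this holds whenever $x=x'$. If $\phi$ is also nonconstant, we call $(\phi,N')$ an \emph{exact embedding} for quadruples or for triples, respectively.

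Let $k=d$. For an affine bijection $T$ with linear part $L$, and $\lambda>0$, the pair $(T\circ\phi,\lambda N'\circ L^{-1})$ satisfies the same comparisons as $(\phi,N')$. We call it a \emph{realignment}. To each pair we attach
\[
v=\phi-\id\ \text{ on }\Omega,\qquad \psi=N'/N-1\ \text{ on }\PP .
\]
Taking infima over realignments, define
\[
\errp=\inf\|v\|_\infty,\qquad \errn=\inf\|\psi\|_\infty,\qquad \err=\inf\max(\|v\|_\infty,\|\psi\|_\infty).
\]
When small, $\errn$ is comparable to the logarithm of the Banach--Mazur distance between the two norms.

\subsection{Identification}

We begin with a variant of the packing argument of \cite{AC} that works for all norms and up to the boundary.

\begin{lem}\label{lem:pack}
Let $X\subset\R^d$ be compact and connected, with $N$-diameter at least $2R$. Suppose every point of $X$ is within $N$-distance $\eps>0$ of some point of $\Omega\subset X$. Let $\phi:\Omega\to\R^k$ be weakly isotonic, with image of $N'$-diameter at most $1$. Let $x,x'\in\Omega$ and $\xi=N'(\phi(x)-\phi(x'))>0$. If $m$ is a positive integer with $m(N(x-x')+3m\eps)<R$, then $m\le(1+2/\xi)^k$.
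\end{lem}

\begin{proof}
Put $x_0=x$ and $\eta_0=N(x-x')$. For $j=1,\dots,m$ we choose $x_j\in\Omega$ whose distance $\eta_j$ to $\{x_0,\dots,x_{j-1}\}$ lies in $[\eta_{j-1}+\eps,\eta_{j-1}+3\eps]$. This is possible because the earlier points lie within $(j-1)(\eta_0+3m\eps)$ of $x$, while $X$ reaches distance $R$ from $x$. By connectedness, some point of $X$ is then at distance exactly $\eta_{j-1}+2\eps$ from them.

We claim that $N(x_j-y)>\eta_j$ implies $N'(\phi(x_j)-\phi(y))\ge\xi$. For $j=0$, compare $y$ with $x'$. For $j\ge1$, let $x_i$ be an earlier point nearest to $x_j$. Since $\eta_j>\eta_i$, induction gives $N'(\phi(x_i)-\phi(x_j))\ge\xi$, and we compare $y$ with $x_i$. The points $\phi(x_j)$ are therefore $\xi$-separated in a ball of radius $1$, and a volume comparison finishes the proof.
\end{proof}

\begin{thm}\label{thm:id}
Let $U\subset\R^d$ be open and connected, and let $k\le d$. Suppose $f:U\to\R^k$ is nonconstant and weakly isotonic near every point. Then $k=d$, and $f$ is the restriction of an affine bijection whose linear part satisfies $N'\circ L=\lambda N$ for some $\lambda>0$.
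\end{thm}

\begin{proof}
Comparison with a farther point shows that $f$ is locally bounded, so it is continuous by Lemma~\ref{lem:pack}. Lengthening one leg slightly and passing to the limit, we see that locally $N(x-y)=N(x-z)$ implies $N'(f(x)-f(y))=N'(f(x)-f(z))$. Hence, near a given point, $N'(f(x)-f(y))=g_x(N(x-y))$ for some functions $g_x$. If $N(x-x')\le2r$, then by \eqref{meet} some point is at distance $r$ from both, and so $g_x(r)=g_{x'}(r)$. On a small ball $B$ we thus have
\[
N'(f(x)-f(y))=g(N(x-y)),
\]
with $g$ continuous and nondecreasing. Collinear triples show that $g$ is subadditive.

If $g(r)=0$ for some $r>0$, then $f$ is constant on $B$. Otherwise $f$ is injective on $B$. By invariance of domain, $k=d$ and $f$ is a homeomorphism of $B$ onto an open set. Let $x$ be the center of $B$, and let $N(y-x)=a+b$ be small. The segment from $f(x)$ to $f(y)$ lies in $f(B)$. Its preimage contains a point $z$ with $N(z-x)=a$, and hence $N(y-z)\ge b$. Therefore $g(a+b)\ge g(a)+g(b)$, and $g$ is linear near $0$.

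So a multiple of $f$ is an isometry from a smaller open ball onto an open set. Such an isometry is affine, by Mankiewicz's theorem \cite{Ma}. In both cases $f$ is locally affine, hence affine on $U$. As it is nonconstant, the second case holds.
\end{proof}

For $\Omega\subset U$, write $\eps(\Omega)=\sup_{y\in U}\inf_{x\in\Omega}|x-y|$.

\begin{cor}\label{cor:cons}
Let $U$ be bounded, open and connected. Let norms $N_n$ converge to a norm $N$, and let $\Omega_n\subset U$ be finite with $\eps(\Omega_n)\to0$. If $(\phi_n,N'_n)$ are exact embeddings of $(\Omega_n,N_n)$ for triples in a fixed dimension $k\le d$, then $k=d$ and their errors $\err$ tend to $0$.
\end{cor}

\begin{proof}
Change coordinates so that the unit ball of $N_n'$ is in John's position, and so that the image of $\phi_n$ contains $0$ and has diameter $1$. By Lemma~\ref{lem:pack} and the Arzel\`a--Ascoli argument, every subsequence has a further one along which $N_n'$ converges to a norm and $\phi_n$ converges uniformly to a continuous map on $\bar U$. This map is weakly isotonic and its image has diameter $1$. Apply Theorem~\ref{thm:id}.
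\end{proof}

\begin{rem}\label{rem:dim}
Some bound on $k$ is needed. Let $N$ be the maximum norm, and map $x\in(0,1)^d$ to $(e^{ix_1},\dots,e^{ix_d})\in\mathbb C^d$, normed by the largest modulus. This turns each distance $r$ into $2\sin(r/2)$. So uniqueness fails for $k=2d$.
\end{rem}

\subsection{Rates for dense samples}

Call $U$ \emph{round} if it is bounded, connected, and a union of open Euclidean balls of a common radius. This is the condition $U=U^h$ of \cite{AC}.

\begin{thm}\label{thm:dense}
Let $U$ be round and $C_0\ge1$. There are $C,\eps_0>0$ with the following property. Let $N$ be a norm with $|u|/C_0\le N(u)\le C_0|u|$, and let $\Omega\subset U$ be finite with $\eps(\Omega)\le\eps_0$. Then every exact embedding for triples in dimension $k\le d$ has $k=d$ and $\err\le C\eps(\Omega)$.
\end{thm}

The order cannot be improved. Take the city-block norm and $\Omega=U\cap\eps\mathbb Z^d$. Distinct distances differ by at least $\eps$, so moving one point by $\eps/3$ along an axis is isotonic. An affine map that is close to the identity on the other points is comparably close to it on all of $U$. Hence $\errp$ is at least of order $\eps$.

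\subsection{Rates for random samples}

Now let $U$ be round and convex, let $x_1,x_2,\dots$ be independent and uniform in $U$, and let $\Omega=\{x_1,\dots,x_n\}$. Embeddings take values in $\R^d$, and their norm $N'$ remains arbitrary. Put $q=3$ for triples, $q=4$ for quadruples, and
\[
\sigma=\min\Big\{\frac{2q}{d+1},\ \frac4{d-1}\Big\}.
\]

\begin{thm}\label{thm:norm}
In this setting, suppose $N$ is $C^2$ away from the origin, and fix $\eta>0$.
\begin{enumerate}
\item[(i)] Almost surely, for all large $n$, every exact embedding has $\err\le n^{-\sigma+\eta}$.
\item[(ii)] With probability tending to $1$, some exact embedding has $\errn\ge n^{-\sigma-\eta}$. If $\sigma=4/(d-1)$, it can be chosen to preserve every distance in the sample.
\end{enumerate}
\end{thm}

The values of $\sigma$ are as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & $d=2$ & $d=3$ & $d=4$ & $d\ge5$\\ \hline
triples & $2$ & $3/2$ & $6/5$ & $4/(d-1)$\\
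quadruples & $8/3$ & $2$ & $4/3$ & $4/(d-1)$
\end{tabular}
\end{center}
Up to logarithms, a smooth convex body is approximated to within $m^{-2/(d+1)}$ by $m$ random interior points, and to within $m^{-2/(d-1)}$ by $m$ random boundary points \cite{DW}. The two terms in $\sigma$ are these rates for $m=n^q$ comparisons and $m=n^2$ pairs. The embedding in (ii) leaves the points in place, so not knowing the points costs nothing in the exponent.

We say that a $C^2$ norm has \emph{positive curvature} if its Hessian has rank $d-1$ at every $u\ne0$.

\begin{thm}\label{thm:pts}
In the same setting, suppose $d\ge6$ and $N$ is $C^2$ with positive curvature. Fix $\eta>0$.
\begin{enumerate}
\item[(i)] Almost surely, for all large $n$, every exact embedding for triples has $\errp\le n^{-5/(d-1)+\eta}$.
\item[(ii)] With probability tending to $1$, some embedding that preserves every distance in the sample has $\errp\ge n^{-5/(d-1)-\eta}$.
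\end{enumerate}
\end{thm}

The gain comes from nearly parallel pairs. Each point belongs to a pair whose direction is within about $n^{-3/(d-1)}$ of that of another pair. By convexity, the gradient of the norm is known to within about $n^{-2/(d-1)}$. The error in the norm thus cancels between the two pairs, up to the product of these two quantities.

\section{More proofs}\label{sec:proofs}

Unless stated otherwise, $U$ is round and convex. We fix $o\in U$ and $r_\star>0$ such that the $N$-ball of radius $10r_\star$ about $o$ lies in $U$. Constants $c,C$ do not depend on $n$.

\subsection{Auxiliary results}

The first lemma is a linearized form of Theorem~\ref{thm:id}.

\begin{lem}\label{lem:lin}
Let $N$ be any norm, and let $w$ be a continuous vector field on a connected open set. Suppose that, near each point, $\ip{\nabla N(u)}{w(x+u)-w(x)}$ does not depend on $x$, for all small $u$ at which $N$ is differentiable. Then $w$ is affine.
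\end{lem}

\begin{proof}
The statement is local and the hypothesis survives mollification, so assume $w$ is smooth. Replace $u$ by $tu$, divide by $t$, let $t\downarrow0$, and differentiate in $x$ along a vector $a$. The matrix $A=D^2w(x)[a,\cdot]$ then satisfies $\ip{\nabla N(u)}{Au}=0$ for almost every $u$. By Fubini's theorem, $t\mapsto N(e^{tA}u)$ is constant for almost every $u$, and hence for every $u$. Thus $e^{tA}$ preserves the John ellipsoid of the unit ball, and $A$ is skew for the corresponding inner product $(\cdot,\cdot)$. The form $(D^2w(x)[a,b],c)$ is symmetric in $a,b$ and skew in $b,c$, so it vanishes.
\end{proof}

\begin{lem}\label{lem:frame}
For any norm $N$ and all small $r_1>0$, there is a compact $U_1\subset U$ with the following property. Every $p\in\bar U$ has $d$ vectors $u$ with $N(u)=r_1$, $p-u\in U_1$ and nonzero last coordinate, at which $N$ is differentiable with linearly independent gradients.
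\end{lem}

\begin{proof}
The point $p$ lies in the closure of a ball contained in $U$, so almost every line through $p$ meets $U$. The gradients along almost all directions span $\R^d$, since otherwise $N$ would be constant on a line through $0$. This gives $d$ suitable directions at $p$. By convexity and openness, they serve for all nearby points of $\bar U$ and all small enough lengths. Cover $\bar U$ by finitely many compact neighborhoods of this kind.
\end{proof}

\begin{lem}\label{lem:poly}
Suppose the $N$-ball of radius $5r$ about $o$ lies in $U$. There is $m$, bounded in terms of the $N$-diameter of $U$ divided by $r$, with the following property. For any $a_1,\dots,a_m\in[r,1.1r]$ and $p,p'\in\bar U$, there is a polygon from $p$ to $p'$ whose successive side lengths form a subsequence of $(a_j)$. Its inner vertices lie in $U$, and one of its vertices is within $r$ of $o$.
\end{lem}

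\begin{proof}
Walk from $p$ toward $o$ with steps $a_1,a_2,\dots$ until within $r$ of $o$. Do the same from $p'$ with steps $a_m,a_{m-1},\dots$. The two ends are at most $2r$ apart. For $m$ large, three consecutive lengths $a,b,c$ remain unused. By \eqref{meet}, some point is at distance $a$ from both ends. By \eqref{meet} again, it is joined to the second end by two sides of lengths $b,c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dense}}

The claim $k=d$ follows from Corollary~\ref{cor:cons} and the compactness of the class of norms. Assume first that $U$ is convex. If the bound fails, there are examples with $\eps_n\to0$, $N_n\to N$ and $\err/\eps_n\to\infty$. By Corollary~\ref{cor:cons} we may realign them so that $\phi_n-\id\to0$ and $N_n'\to N$. Let $\delta_n=\max(\errp,\eps_n)$. After a further realignment tending to the identity, $|\phi_n-\id|\le2\delta_n$. Extend $\phi_n$ measurably to $\bar U$ by using a nearest sample point. Rounding to the sample changes each distance by at most $2C_0\eps_n$.

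If $N_n(u)=N_n(u')=r_\star$, compare the distances from $o$ to $o+u$ and to $o+(1+C\eps_n)u'$. This gives $N'_n(u)\le N'_n(u')+C\delta_n$. So $N'_n/N_n$ is constant up to $O(\delta_n)$, and $\err\le C\delta_n$. We must therefore have $\delta_n/\eps_n\to\infty$ and, eventually, $\delta_n=\errp$. Put $w_n=(\phi_n-\id)/\delta_n$, which is bounded by $3$ on $\bar U$.

\step{Translation invariance}
Let $N$ be differentiable at $u$, with $N(u)\le r_\star$. Let $u_n\to u$ and $y_n,y_n+u_n\in\bar U$. Write $r_n'(x,y)=N_n'(\phi_n(x)-\phi_n(y))$, and let $B$ be the $N$-ball of radius $r_\star$ about $o$. For all $x\in B$ and large $n$,
\[
r_n'\big(x,x+(1-C\eps_n)u_n\big)\le r_n'(y_n,y_n+u_n)\le r_n'\big(x,x+(1+C\eps_n)u_n\big),
\]
with $C$ depending on $u$. Indeed, Lemma~\ref{lem:poly} joins the shorter pair to the longer one by a polygon along which the side lengths increase by at least $5C_0\eps_n$ at each vertex. Consecutive sides form a triple comparison.

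Subgradients of $N_n'$ at points tending to $u$ converge to $\nabla N(u)$ \cite[Th.~24.5]{Ro}. So $N_n'(u_n+\delta_na)=N_n'(u_n)+\delta_n\ip{\nabla N(u)}{a}+o(\delta_n)$, uniformly for bounded $a$. Insert this above and average over $x\in B$. The average $\bar w_n(u)$ of $w_n(x+u)-w_n(x)$ is Lipschitz in $u$, uniformly in $n$. We obtain
\begin{equation}\label{transl}
\ip{\nabla N(u)}{w_n(y_n+u_n)-w_n(y_n)-\bar w_n(u)}\to0 .
\end{equation}

\step{Conclusion}
Let $p_n,p_n'\to p$ in $\bar U$. Apply \eqref{transl} with $y_n=p-u$, for the $d$ vectors $u$ of Lemma~\ref{lem:frame}, once with $y_n+u_n=p_n$ and once with $y_n+u_n=p_n'$. This gives $w_n(p_n)-w_n(p_n')\to0$. The same holds along any subsequence, so a subsequence of $(w_n)$ converges uniformly to a continuous field $w$. By \eqref{transl} and Lemma~\ref{lem:lin}, $w$ is affine. Realigning by $(\id+\delta_nw)^{-1}$ gives $\errp=o(\delta_n)$, a contradiction.

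For a general round $U$, first make $\phi$ uniformly close to the identity, using Corollary~\ref{cor:cons}. Apply the convex case to each of the balls of common radius that make up $U$. The resulting affine maps differ by $O(\eps)$ when two balls overlap in a ball of fixed size. Any two of the balls are joined by a chain of bounded length with such overlaps: take a fine finite net of their centers, and connect these finitely many balls within $U$. So one affine map serves for all.

\subsection{Random systems of nearly tight constraints}

Write $Y\prec y$ if, for all $\ell\ge1$ and $\eta>0$, $(\E|Y|^\ell)^{1/\ell}\le n^\eta y$ for large $n$. When it holds uniformly for polynomially many variables, it holds for their maximum. It implies that $|Y|\le n^\eta y$ for all large $n$, almost surely.

Fix $m$ and a measurable $f=f_n:U^m\to[0,1]$. Give each $m$-tuple $t$ of distinct indices the weight $f(x_t)$, where $x_t=(x_{t_1},\dots,x_{t_m})$. A \emph{label} is either one of the entries of $t$, or a function of $x_t$ with polynomially many values. A label has \emph{loads} $D\ge D'$ if the expected total weight of the tuples with a prescribed value of the label is at most $D$, and is at most $D'$ when one or more other entries are prescribed as well. These expectations are conditional on the points with prescribed indices, and the bounds must be uniform in those points.

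The next lemma is a matrix analogue of the polynomial concentration bounds of Kim and Vu \cite{KV}.

\begin{lem}\label{lem:matrix}
Let $a,b$ be labels that are not the same entry, with loads $D_a,D_a'$ and $D_b,D_b'$. Let $Y(\alpha,\beta)$ be the total weight of the tuples with labels $\alpha,\beta$. Let $\bar Y(\alpha,\beta)$ be its expectation, conditional on $x_\alpha$ if $a$ is an entry and on $x_\beta$ if $b$ is an entry. Then, in operator norm,
\[
\|Y-\bar Y\|\prec\sqrt{D_aD_b'+D_bD_a'} .
\]
In particular, if the constant label has loads $D,D'$, the total weight $Y$ satisfies $|Y-\E Y|\prec\sqrt{DD'}$.
\end{lem}

\begin{proof}
Let $\Delta_a$ be the largest total weight with a prescribed value of $a$, and $\Delta_a'$ the largest with one other entry also prescribed. Expand the $\ell$-th power of one such sum and reveal the $\ell$ tuples in turn. Each can reuse earlier indices in boundedly many ways. This gives $\Delta_a\prec D_a$ and $\Delta_a'\prec D_a'$, and likewise for $b$.

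Color the indices independently and uniformly with $m$ colors, and keep the tuples whose $s$-th entry has color $s$ for every $s$. Then $Y-\bar Y$ is $m^m$ times the average over colorings of the restricted difference. By Jensen's inequality it suffices to treat a fixed coloring. Then $\bar Y$ is the conditional expectation of $Y$ given all points whose color corresponds to an entry among $a,b$. We condition on these points.

We use the matrix Efron--Stein inequality \cite{PMT}. Let $Z$ be a bounded symmetric matrix that is a function of independent variables, and let $Z^{(i)}$ result from resampling the $i$-th. Let $W$ be the conditional expectation of $\frac12\sum_i(Z-Z^{(i)})^2$ given the original variables. Then $\E\operatorname{tr}(Z-\E Z)^{2\ell}\le(4\ell)^\ell\,\E\operatorname{tr}W^\ell$ for integers $\ell\ge1$.

Take $Z=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$, and let $Z_i$ be the contribution of the tuples containing $i$. For each remaining color $s$, let $W_s$ be the sum of $Z_i^2$ over the indices of that color. Since $(A-B)^2\preceq2A^2+2B^2$,
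\[
W\preceq\sum_s\big(W_s+\E[W_s\mid\text{points not of color }s]\big).
\]
Each $W_s$ is symmetric with nonnegative entries, and its row sums are at most $\max(\Delta_a\Delta_b',\Delta_b\Delta_a')$. Hence $\|W\|\prec D_aD_b'+D_bD_a'$. The dimension is polynomial in $n$, so taking $\ell$ large gives the result.
\end{proof}

We now describe a setting that covers both upper bounds. Let $\Gamma$ be either $\PP$ or a compact interval. Cut it into $M=M_n$ cells whose diameters tend to $0$ and which have equal mass for a probability measure with continuous positive density. (For $\PP$, cut the faces of a cube into congruent subcubes.) The \emph{position} of an index $i$ is $x_i$, and that of a cell is its center.

Let $m\in\{3,4\}$ and let $\mathcal Z\subset(\R^d)^m$ be open. On $\mathcal Z$ we are given a $C^1$ map $\Phi$ into a Euclidean space, and $C^1$ maps $\gamma_1,\gamma_2$ into $\PP$ or $\R$, according to $\Gamma$. A configuration $z\in\mathcal Z$ has $m+2$ \emph{roles}, with positions
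\[
(p_1(z),\dots,p_{m+2}(z))=(z_1,\dots,z_m,\gamma_1(z),\gamma_2(z)).
\]
Each role $a$ has a continuous coefficient $c_a(z)$, a vector for $a\le m$ and a number otherwise. For a function $F$ that is vector-valued on $\bar U$ and scalar on $\Gamma$, put
\[
\Lambda_z(F)=\sum_a\ip{c_a(z)}{F(p_a(z))}.
\]

Let $A_n^+,A_n^-$ be sets of the same Lebesgue measure $\pi_n$ that shrink to the origin. A \emph{$\pm$ test} is a tuple $t$ of distinct indices with $\Phi(x_t)\in A_n^\pm$. Its labels are its $m$ entries and the cells containing $\gamma_1(x_t)$ and $\gamma_2(x_t)$. When $\Gamma$ is an interval, we allow these two numbers to be shifted first, by deterministic amounts that may depend on the sign and tend to $0$. Tuples that then fall outside $\Gamma$ are discarded. For a function $F$ on indices and cells, define $\Lambda_t(F)$ as above, with coefficients $c_a(x_t)$ and with $F$ evaluated at the labels of $t$.

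Call $z$ \emph{regular} if $\Phi(z)=0$, if $\Phi$ is a submersion at $z$ in each point $z_s$ separately, and if $(\Phi,p_a,p_b)$ is a submersion at $z$ for all $a\ne b$. A position is \emph{interior} if it lies in $U$ or in the interior of $\Gamma$. A \emph{probe at $p$} is a regular configuration with a distinguished role at position $p$ and all other positions interior.

\begin{prp}\label{prp:compact}
Assume the following.
\begin{enumerate}
\item[(a)] For some $\kappa\in(0,1)$ and all large $n$, $\max(n,M)\le n^{-\kappa}\min(n^2,n^m\pi_n)$.
\item[(b)] Every $p\in\bar U$ has $d$ probes whose distinguished coefficients are linearly independent. Every $p\in\Gamma$ has a probe whose distinguished coefficient is nonzero.
\end{enumerate}
Then, almost surely, the following holds. Let $F_n$, for infinitely many $n$, be uniformly bounded functions on indices and cells. Suppose that $\pm\Lambda_t(F_n)\le o(1)$ for all $\pm$ tests, uniformly for $x_t$ in compact subsets of $\mathcal Z$. Then, along a subsequence, $F_n$ converges uniformly to a continuous function $F$ of the position, and $\Lambda_z(F)=0$ for every regular $z$ with interior positions.
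\end{prp}

\begin{proof}
Let $V_a$ be the set of values of the label in role $a$, so that $|V_a|$ is $n$ or $M$. Put $D_a=n^m\pi_n/|V_a|$. The $L^2$ norms below refer to the uniform probability measures on these sets.

We use continuous cutoffs $\chi:\mathcal Z\to[0,1]$ from a countable family that contains, for every point and neighborhood of it, a member that is positive at the point and supported in the neighborhood. We only use cutoffs with a distinguished role $a$ such that, on the support, the submersion conditions hold and all other positions are interior.

\step{Mixing}
For tests weighted by $\chi$, the label in each role $b$ has loads $CD_b$ and $Cn^{-\kappa}D_b$. Indeed, by the submersion conditions, prescribing the label leaves expected weight $O(D_b)$, and prescribing one more entry leaves $O(D_b/n)$. Prescribing at least two entries, but not all, leaves $O(n^{m-2}\pi_n)$. Prescribing all of them leaves at most $1$. By (a), the last three bounds are $O(n^{-\kappa}D_b)$.

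Let $\omega$ be $\chi$, or $\chi$ times a coordinate of a coefficient. For $b\ne a$, let $P^\pm(\alpha,\beta)$ be $D_a^{-1}$ times the sum of $\omega(x_t)$ over the $\pm$ tests with labels $\alpha,\beta$ in roles $a,b$. The image of a continuous, compactly supported density under a $C^1$ submersion has a continuous density. We apply this to $(\Phi,p_a,p_b)$ and $(\Phi,p_a)$, and apply Lemma~\ref{lem:matrix} to the positive and negative parts of $\omega$. Almost surely, for each such weight and all large $n$, we get two facts.
\begin{enumerate}
\item[(M1)] $P^\pm=K^\pm+R^\pm$, where $\|R^\pm\|_{L^2\to L^2}\le n^{-\kappa/3}$, and $|V_b|K^\pm(\alpha,\beta)$ converges uniformly to a continuous function of the two positions.
\item[(M2)] The row sums of $P^\pm$ converge uniformly to a continuous function $g_\omega$ of the position of $\alpha$. If $\chi$ is positive at a probe at $p$, then $g_\chi(p)>0$.
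\end{enumerate}
Both limits are densities evaluated at $\Phi=0$, so they do not depend on the sign. In (M1), $K^\pm$ is the conditional expectation from Lemma~\ref{lem:matrix}, and the $L^2$ operator norm is $(D_aD_b)^{-1/2}$ times the norm bounded there. When both labels are indices, the missing diagonal has norm $O(1/n)$ and is put into $R^\pm$. For (M2), use the scalar case of the lemma for each $\alpha$, conditionally on $x_\alpha$ if $\alpha$ is an index. Almost surely, the empirical distribution of the sample also converges. The rest of the proof is deterministic.

\step{Convergence in $L^2$}
Pass to a subsequence along which the measures that put mass $F_n(\beta)/|V_b|$ at the position of $\beta$ converge weakly. The limits have a bounded density $F$. By (M1), $K^\pm F_n$ converges uniformly to a continuous function that does not depend on the sign, and $R^\pm F_n\to0$ in $L^2$.

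Sum the assumed inequalities, with weights $\chi/D_a$, over the tests with label $\alpha$ in role $a$. By (M2), the term of role $a$ is $\ip{g_{\chi c_a}}{F_n(\alpha)}+o(1)$. The other terms have the form $P^\pm F_n(\alpha)$. The $+$ tests give an upper bound and the $-$ tests a matching lower bound. Hence $\ip{g_{\chi c_a}}{F_n}$ converges in $L^2$ to a continuous function.

Now $g_{\chi c_a}/g_\chi$ is an average of $c_a$ over the support of $\chi$. By (b), small cutoffs around the probes at $p$ therefore give a basis of vectors $g_{\chi c_a}$ near $p$ (a nonzero scalar if $p\in\Gamma$). Finitely many such choices cover $\bar U$ and $\Gamma$, and we fix them. It follows that $F$ has a continuous version, and that
\[
H_n(\alpha):=|F_n(\alpha)-F(\text{position of }\alpha)|\to0\quad\text{in }L^2 .
\]

\step{The limiting equation}
Let $z$ be regular with interior positions, and sum the inequalities over all tests, with weights $\chi/(n^m\pi_n)$ for a small cutoff around $z$. By (M2) for each role, replacing $F_n$ by $F$ costs $O(\|H_n\|_2)+o(1)$, and the total weight has a positive limit. The $+$ tests thus exclude $\Lambda_z(F)>0$, and the $-$ tests exclude $\Lambda_z(F)<0$. The equation extends to all probes, which are limits of such $z$ because $(\Phi,p_a)$ is a submersion.

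\step{Uniform convergence}
On the supports of the fixed cutoffs we now have $\Lambda_t(F)=o(1)$, so $F_n-F$ also satisfies the assumed inequalities there. Summing as before and taking absolute values gives
\[
H_n\le QH_n+o(1)
\]
at every label, uniformly. Here $Q$ is a constant times a finite sum of matrices $P^\pm$ with weights $\chi$. It has nonnegative entries and is bounded on $L^\infty$ by (M2). By (M1), $Q=K+R$, where $K$ is bounded from $L^2$ to $L^\infty$ and $\|R\|_{L^2\to L^2}\le Cn^{-\kappa/3}$. For fixed $\ell$, iteration gives $H_n\le Q^\ell H_n+o(1)$, and
\[
Q^\ell=R^\ell+\sum_{j<\ell}Q^jKR^{\ell-1-j}.
\]
Since $|V_a|\le n^2$, we have $\|\cdot\|_\infty\le n\|\cdot\|_2$. Therefore $\|H_n\|_\infty\le C_\ell(n^{1-\ell\kappa/3}+1)\|H_n\|_2+o(1)$. Take $\ell\ge3/\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:norm}}

We first record what convexity gives. Suppose $\|\psi\|_\infty\le C\delta$, with $\delta$ small. For unit vectors $u,e$ and a subgradient $\xi$ of $N'$ at $u$,
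\[
t\ip{\xi}{e}\le N'(u+te)-N'(u)\le t\ip{\nabla N(u)}{e}+Ct^2+C\delta .
\]
Taking $t=\sqrt\delta$ shows that $N'-N$ and $\psi$ are $C\sqrt\delta$-Lipschitz. So, for $|a|\le C\delta$ and $u$ in a compact set not containing $0$,
\begin{equation}\label{expand}
N'(u+a)=N(u)\big(1+\psi([u])\big)+\ip{\nabla N(u)}{a}+O(\sqrt\delta\,|a|).
\end{equation}

\step{Upper bound}
It suffices to prove (i) with $2\eta$ in place of $\eta$, for small $\eta$. We apply Proposition~\ref{prp:compact} with $m=q$ and $\Gamma=\PP$. A configuration is $(x,y,x',y')$, with $x'=x$ when $q=3$. Put $u=y-x$ and $u'=y'-x'$, and let $\mathcal Z$ be the set where both are nonzero. Let
\[
\Phi=N(u)-N(u'),\quad\gamma_1=[u],\quad\gamma_2=[u'],\quad A_n^+=(-\tau,0),\quad A_n^-=(0,\tau),\quad\tau=n^{-\sigma+\eta}.
\]
Use cells of diameter of order $\sqrt\tau$, so that $M\asymp\tau^{-(d-1)/2}$. For $F=(w,\zeta)$, let $\Lambda_z(F)=J(x,y)-J(x',y')$, where
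\[
J(x,y)=N(u)\zeta([u])+\ip{\nabla N(u)}{w(y)-w(x)} .
\]

Condition (a) holds because $\sigma(d-1)/2\le2$, $\sigma(d+1)/2\le q$ and $\sigma\le q-1$. The vectors $u,u'$ remain free variables when any one point is frozen, and $([u],N(u))$ are local coordinates for $u$. So a zero of $\Phi$ is always regular if $q=4$, and is regular for $q=3$ when $\nabla N(u)\ne\nabla N(u')$. For (b) at $p\in\bar U$, take $y=p$ and $u$ equal to half a vector from Lemma~\ref{lem:frame}. Then take $u'=-u$ if $q=3$, or $x'=o$ and $u'=u$ if $q=4$. The same configurations, placed at $o$ and given any direction, are probes for $\Gamma$.

Suppose that, for infinitely many $n$, some exact embedding has error $\delta_n=\err>n^{-\sigma+2\eta}$. By Corollary~\ref{cor:cons}, $\delta_n\to0$. Realign so that $\|v\|_\infty,\|\psi\|_\infty\le2\delta_n$, and put $F_n=(v,\psi)/\delta_n$, with $\psi$ evaluated at the centers of the cells. Both $\tau$ and the oscillation $O(\sqrt{\tau\delta_n})$ of $\psi$ on a cell are $o(\delta_n)$. By \eqref{expand}, the comparison attached to a $\pm$ test thus gives $\pm\Lambda_t(F_n)\le o(1)$. So, along a subsequence, $(v,\psi)/\delta_n$ converges uniformly to a continuous pair $(w,\zeta)$ that satisfies $J(x,y)=J(x',y')$ at regular configurations in $U$.

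Near each point of $U$, the symmetric function $J(x,y)$ then depends only on $N(y-x)$. For $q=4$ this is immediate. For $q=3$, two short legs of equal length at $x$ give the same value of $J$; if their gradients coincide, compare both with $-u$. We then use \eqref{meet} as in the proof of Theorem~\ref{thm:id}.

By Lemma~\ref{lem:lin}, $w(x)=Ax+b$. Now $J$ is homogeneous of degree one in $u$, so
\[
N(u)\zeta([u])+\ip{\nabla N(u)}{Au}=\lambda N(u)
\]
for a constant $\lambda$. Realign by $(\id+\delta_nw)^{-1}$ and divide the norm by $1+\delta_n\lambda$. By \eqref{expand}, both $v$ and $\psi$ become $o(\delta_n)$. This contradicts the definition of $\delta_n$.

\step{Lower bound}
The unit sphere of $N$ has positive curvature at a point farthest from the origin. Let $\theta$ be the direction of that point, and put $\delta=n^{-\sigma-\eta/2}$. Take a smooth bump $b:\PP\to[0,1]$ with $b(\theta)=1$, support within $\sqrt\delta$ of $\theta$, and $C^2$ norm $O(1/\delta)$. For small fixed $c$, the function $N'=N(1+c\delta b)$ is a norm. Take $\phi=\id$.

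A distance changes only if the direction of its pair lies in the support of $b$. The expected number of such pairs is $O(n^2\delta^{(d-1)/2})$. A comparison is violated only if it involves such a pair and its two lengths differ by $O(\delta)$. The difference vectors of two distinct pairs have a bounded joint density, so the expected number of such comparisons is $O(n^q\delta^{(d+1)/2})$. The first expectation tends to $0$ if $\sigma=4/(d-1)$, and the second does if $\sigma=2q/(d+1)$.

It remains to show that $\errn\ge c'\delta$. Otherwise, along a subsequence, $N'=(1+o(\delta))N\circ L_n$ for linear maps $L_n$. A further subsequence converges to an isometry of $N$, so $(N\circ L_n)/N\to1$ in $C^2(\PP)$. The second differences of $N'/N$ at step $\sqrt\delta$ are then $o(\delta)$. But at $\theta$ they equal $-2c\delta$.

\subsection{Proof of Theorem~\ref{thm:pts}}

We first show that triple comparisons decide quadruple comparisons down to a margin of almost $1/n$.

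\begin{lem}\label{lem:walk}
Let $N$ be $C^2$ with positive curvature, let $I\subset(0,r_\star]$ be a compact interval, and let $\tau=n^{-1+\eta}$ with $0<\eta<1$. Almost surely, for all large $n$ and all $r\in I$, any two sample points are joined by a walk in the sample whose step lengths increase strictly and lie in $(r,r+\tau)$.
\end{lem}

\begin{proof}
Fix $p,p'\in\bar U$ and $r\in I$. Lemma~\ref{lem:poly} gives a polygon from $p$ to $p'$ with all sides of length $r$. Add back-and-forth excursions near $o$, so that it has $m\ge1+1/\eta$ sides and at least four directions. By strict convexity, nonparallel sides have linearly independent gradients. The sum of two such sides, each moving on its sphere, thus covers a neighborhood of its initial value. We can therefore turn any two consecutive sides slightly and restore the endpoint using two others. Doing so repeatedly, we arrange that no two consecutive sides are parallel.

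Consider a stretch of $\ell\ge2$ consecutive sides with fixed ends. The map from its inner vertices to its side lengths is a submersion, since a linear relation among the differentials would make two consecutive gradients proportional. So, within small neighborhoods of the vertices, the volume on which these lengths fall in given windows of width $\tau/2m$ is $O(\tau^\ell)$. For the whole polygon it is also at least $c\tau^m$, provided the endpoints are close to $p,p'$ and the windows are close to $r$. By compactness, finitely many polygons serve for all $(p,p',r)$.

Condition on two sample points, and count the walks between them that stay in these neighborhoods and whose lengths fall in $m$ consecutive open windows. The mean is of order $D=n^{m-1}\tau^m\ge n^\eta$. If $s\ge1$ inner vertices are prescribed, but not all, then at most $s$ sides have both ends fixed. The conditional mean is then $O(D(n\tau)^{-s})$. If all are prescribed, it is at most $1$. So the loads are $CD$ and $CDn^{-\eta}$. By Lemma~\ref{lem:matrix}, the count is positive except with probability smaller than any power of $n$. Take a union bound over the endpoints and over starting lengths in a grid of mesh $\tau/2$.
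\end{proof}

\step{Upper bound}
Again we prove the bound with $2\eta$, for small $\eta$. Put
\[
\delta=n^{-4/(d-1)+\eta},\qquad\tau=n^{-1+\eta},\qquad\vartheta=n^{-3/(d-1)+\eta}.
\]
Take $r_1\le r_\star/3$ and $U_1$ from Lemma~\ref{lem:frame}. Let $U_0$ be the convex set of points of $U$ at $N$-distance more than $3r_0$ from $\partial U$. Choose $r_0<r_1$ so small that $U_0\supset U_1$. Let $\Gamma=[r_0,2r_1]$, cut into $M\asymp1/\tau$ cells of length at most $\tau$, and let $I=[r_0/2,3r_1]$.

Given an exact embedding, write $r_{ij}$ and $r'_{ij}$ for the true and fitted distances, and put
\[
G(r)=\max\{r'_{ij}:r_{ij}\in I,\ r_{ij}\le r\},\qquad E(\text{cell with center }r)=G(r)/r-1 .
\]
Chaining triple comparisons along the walks of Lemma~\ref{lem:walk} gives $G(r_{ij}-\tau)\le r'_{ij}\le G(r_{ij})$ for lengths near $\Gamma$. So, as long as $E$ is bounded,
\begin{equation}\label{link}
E(\text{cell of }r_{ij}-2\tau)-C\tau\ \le\ r'_{ij}/r_{ij}-1\ \le\ E(\text{cell of }r_{ij}+2\tau)+C\tau ,
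\end{equation}
each inequality holding whenever its cell exists.

Let $\rho_n$ be the infimum over realignments of $\max(\|v\|_\infty,\|E\|_\infty)$, so that $\errp\le\rho_n$. By Theorem~\ref{thm:norm}, some realignment has $\|v\|_\infty,\|\psi\|_\infty\le2\delta$. It also has $\|E\|_\infty\le C\delta$, because the lengths are $\tau$-dense in $I$ and $\tau\le\delta$. Thus $\rho_n\le C\delta$.

Suppose that $\rho_n>n^{-5/(d-1)+2\eta}$ for infinitely many $n$, and realign so that $\|v\|_\infty,\|E\|_\infty\le2\rho_n$. The affine map and the scale change by $O(\delta)$, so still $\|\psi\|_\infty\le C\delta$. For a pair with $u=x_j-x_i$ and $r_{ij}\in I$, \eqref{expand} gives
\begin{equation}\label{ratio}
\frac{r'_{ij}}{r_{ij}}-1-\frac{\ip{\nabla N(u)}{v(x_j)-v(x_i)}}{N(u)}=\psi([u])+o(\rho_n).
\end{equation}
Between directions $O(\vartheta)$ apart, $\psi$ varies by $O(\vartheta\sqrt\delta)=o(\rho_n)$. Also $\tau=o(\rho_n)$, because $d\ge6$.

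Apply Proposition~\ref{prp:compact} with $m=4$ and with $u,u'$ as before. Let $\mathcal Z$ be the set where $u_du_d'\ne0$, and let
\[
\Phi=(u_l/u_d-u'_l/u'_d)_{l<d},\qquad\gamma_1=N(u),\qquad\gamma_2=N(u').
\]
Let both $A_n^\pm$ be the ball of radius $\vartheta$. For $\pm$ tests, shift $\gamma_1$ by $\mp2\tau$ and $\gamma_2$ by $\pm2\tau$. For $F=(w,\zeta)$, let $\Lambda_z(F)=J(x,y)-J(x',y')$, where now
\[
J(x,y)=\zeta(N(u))-\ip{\nabla N(u)}{w(y)-w(x)}/N(u).
\]
Every zero of $\Phi$ is regular. Condition (a) holds since $M\le n$ and $n^4\pi_n\asymp n^{1+\eta(d-1)}$. For (b), take the first pair from Lemma~\ref{lem:frame}, or at $o$ with any length in $\Gamma$, and take a parallel second pair of length $r_1$ at $o$. By \eqref{link} and \eqref{ratio}, $F_n=(v,E)/\rho_n$ satisfies the test inequalities. A subsequence therefore converges uniformly to a continuous pair $(w,\zeta)$.

Take $u'=u$ in the limiting equation. By continuity, $\ip{\nabla N(u)}{w(x+u)-w(x)}$ does not depend on $x$, whenever $N(u)\in\Gamma$ and $x,x+u\in\bar U$. For $N(u)=r_0$, $0<t<1$ and $y\in U_0$, subtract this identity for the pair $(y-u,y)$ from that for $(y-u,y+tu)$. This gives the hypothesis of Lemma~\ref{lem:lin}, so $w$ agrees on $U_0$ with an affine field $w_0$.

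For $N(u)=r_1$, the same expression formed with $w-w_0$ is constant in $x$ and vanishes at $x=o$. Lemma~\ref{lem:frame} then gives $w=w_0$ on all of $\bar U$. Taking $u'$ to be a multiple of $u$ now shows that $\zeta$ is constant. Realign by $(\id+\rho_nw)^{-1}$ and divide the norm by $1+\rho_n\zeta$. Both $v$ and $E$ become $o(\rho_n)$, a contradiction.

\step{Lower bound}
Let $\rho=n^{-5/(d-1)-\eta/2}$. Move $x_1$ by $\rho$ in a fixed direction, leave the other points in place, and call the result $y_1,\dots,y_n$. As in the example after Theorem~\ref{thm:dense}, $\errp\ge c\rho$ with probability tending to $1$. We look for a norm $N'=N(1+\psi)$ that restores all distances. By positive curvature, $N'$ is a norm as soon as $\|\psi\|_{C^2}$ is below some fixed constant.

Put $u_j=y_j-y_1$ for $j\ge2$. We need
\[
\psi([u_j])=a_j:=N(x_j-x_1)/N(u_j)-1=O(\rho/|u_j|),
\]
and $\psi=0$ at the directions of all pairs not containing $y_1$. Let $s_j\le h_j$ be the distances from $[u_j]$ to the nearest and second nearest directions of other pairs.

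Let $\psi_j$ be a bump of height $a_j$ and radius $h_j/3$ at $[u_j]$. If the nearest direction lies in its support, multiply it by a function that is affine in a chart, equals $1$ at $[u_j]$, vanishes at that direction, and has slope $O(1/s_j)$. Then $\psi_j$ vanishes at the directions of all other pairs, and
\[
\|\psi_j\|_{C^2}\le\frac{C\rho}{|u_j|s_jh_j}.
\]
No direction lies in three of the supports, since otherwise the center with the largest $h_j$ would have two others within $2h_j/3$. So $\psi=\sum_j\psi_j$ works, provided $|u_j|s_jh_j\ge C'\rho$ for every $j$, with $C'$ a large constant.

We bound the probability that this fails for a given $j$ and two given other pairs. If the three pairs do not form a triangle, their difference vectors have a bounded joint density with bounded support. Summing over dyadic values of the two angles, the probability is at most
\[
C\log n\int_{|u|\le C}(\rho/|u|)^{d-1}\,du=O(\rho^{d-1}\log n).
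\]
There are at most $n^5$ such choices. If the pairs form a triangle, both angles are at least a constant times the distance from its third vertex to the line through $y_1$ and $y_j$. That distance must then be $O(\sqrt{\rho/|u_j|})$, which has probability $O(\rho^{(d-1)/2})$. There are at most $n^2$ such choices. The total,
\[
O\big(n^5\rho^{d-1}\log n+n^2\rho^{(d-1)/2}\big),
\]
tends to $0$. This completes the proof.

\section{Discussion}\label{sec:disc}

As in \cite{KL,AC}, our results describe the whole set of exact embeddings, and sharpness refers to the largest error within that set. We give no algorithm for finding such an embedding, and we do not treat noise. Three questions remain open.
\begin{itemize}
\item For $d\le5$, what is the exact exponent for the points alone? Theorem~\ref{thm:norm} bounds their error, but its lower bound concerns the norm.
\item What are the rates for random samples when the true norm is polyhedral? Theorem~\ref{thm:dense} applies, but \eqref{expand} does not.
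\item Does a weakly isotonic map of a ball into a normed space of dimension $k$, with $d<k<2d$, preserve small distances up to scale? By Theorem~\ref{thm:id} it does for $k=d$, and by Remark~\ref{rem:dim} it need not for $k=2d$.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{Ara} P. Arabie (1991). Was Euclid an unnecessarily sophisticated psychologist? \emph{Psychometrika} 56, 567--587.
\bibitem{AC} E. Arias-Castro (2017). Some theory for ordinal embedding. \emph{Bernoulli} 23, 1663--1693. arXiv:1501.02861.
\bibitem{ABK} E. Arias-Castro, C. Berenfeld and D. Kane (2023). Theoretical foundations of ordinal multidimensional scaling, including internal and external unfolding. arXiv:2310.00211.
\bibitem{BKT} R. Beals, D. H. Krantz and A. Tversky (1968). Foundations of multidimensional scaling. \emph{Psychological Review} 75, 127--142.
\bibitem{CA} E. Coda and E. Arias-Castro (2026). Theoretical foundations of ordinal spherical multidimensional scaling. arXiv:2609.07852.
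\bibitem{DW} L. D\"umbgen and G. Walther (1996). Rates of convergence for random approximations of convex sets. \emph{Advances in Applied Probability} 28, 384--393.
\bibitem{EJ} J. S. Ellenberg and L. Jain (2019). Convergence rates for ordinal embedding. arXiv:1904.12994.
\bibitem{KV} J. H. Kim and V. H. Vu (2000). Concentration of multivariate polynomials and its applications. \emph{Combinatorica} 20, 417--434.
\bibitem{KL} M. Kleindessner and U. von Luxburg (2014). Uniqueness of ordinal embedding. \emph{Conference on Learning Theory}, 40--67.
\bibitem{Kr} J. B. Kruskal (1964). Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. \emph{Psychometrika} 29, 1--27.
\bibitem{LG} T. Le Gouic (2015). Recovering metric from full ordinal information. arXiv:1506.03762.
\bibitem{Ma} P. Mankiewicz (1972). On extension of isometries in normed linear spaces. \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.} 20, 367--371.
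\bibitem{PMT} D. Paulin, L. Mackey and J. A. Tropp (2016). Efron--Stein inequalities for random matrices. \emph{Annals of Probability} 44, 3431--3473.
\bibitem{Ro} R. T. Rockafellar (1970). \emph{Convex Analysis}. Princeton University Press.
\bibitem{Sh64} R. N. Shepard (1964). Attention and the metric structure of the stimulus space. \emph{Journal of Mathematical Psychology} 1, 54--87.
\bibitem{Sh66} R. N. Shepard (1966). Metric structures in ordinal data. \emph{Journal of Mathematical Psychology} 3, 287--315.
\bibitem{Vo} A. Vogt (1973). Maps which preserve equality of distance. \emph{Studia Mathematica} 45, 43--48.
\end{thebibliography}

\end{document}
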